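# Parameter Averaging Does Not Require Linearity: The Optimal Network Width for Federated Averaging and PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Proximal Policy Optimization (PPO) averages the weights of local networks, while its analysis needs the average of the functions they compute. The difference, called the aggregation error, is usually controlled by keeping the network close to a linear model, at the cost of a large approximation error. Xie and Song left this trade-off open. We determine its dependence on the input dimension $d$ under a Gaussian reference distribution.

An ordinary two-layer ReLU network of width $C(\epsilon)d$ has a convex set of weights with two properties. It approximates every norm-bounded network, of any width and depth, to within $\epsilon$. On it, averaging the weights of any number of clients averages their functions to within $\epsilon$. Width $d$ is necessary at every depth. In comparison, linearized models need $d^{\Omega(\epsilon^{-4/3})}$ parameters, and neuron alignment needs width $e^{\Omega(d)}$. The factor $C(\epsilon)$ is exponential in a power of $1/\epsilon$, which no architecture can avoid. As a consequence, federated PPO with accurate local fits converges up to its heterogeneity term at width linear in $d$, under either update order.

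## 1 Introduction

Many methods in Federated Reinforcement Learning (FRL) combine local models by averaging their parameters [3, 4]. For tabular and linear models, this also averages the outputs. For neural networks it need not. Convergence proofs therefore confine the weights to a ball around initialization, where the network is nearly linear [2, 5, 6].

Xie and Song [1] take this route in their study of the actor-critic update order. They bound the effect of nonlinearity on aggregation by $\mathcal O(m^{-1/10})$ at width $m$. They also observe that log-linear policies remove this term but may underfit, and they leave the trade-off as future work. Linearization cannot resolve it, because a nearly linear network inherits the approximation limits of linear models [20, 21].

Another approach aligns neurons before averaging [7]. Its general guarantees require width exponential in $d$ [8, 9], although better rates hold for networks that fit a common teacher [10]. Other works aggregate in function space [12, 13] or study the generalization of merged models [14]. Experiments suggest that weight arithmetic can succeed outside the linear regime [15]. To our knowledge, no earlier result shows that a network of fixed polynomial width supports plain averaging of arbitrary norm-bounded models, for arbitrarily many clients.

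This raises a basic question: how wide must a network be if it is to be expressive and also safe to average? Our contributions are as follows.

- We construct a convex set of weights for the architecture of [1] on which both errors are at most $\epsilon$, at width $C(\epsilon)d$. The set is chosen once, independently of the clients and their number. The main tool is a measure decomposition related to stochastic localization.
- We prove that width $d$ is necessary, and that the dependence on $1/\epsilon$ must be exponential. We also show that neither linearization nor neuron alignment can achieve the result.
- We obtain a convergence bound for federated neural PPO that does not linearize the network.

Table 1 summarizes the comparison.

**Table 1: Width needed for a fixed small error $\epsilon$ as $d\to\infty$.**

| Setting | Width | Reference |
|---|---|---|
| No averaging | $\mathcal O_\epsilon(1)$ | Section 4.3 |
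| Averaging near a linear model | $d^{\Omega(\epsilon^{-4/3})}$ | Proposition 4.6 |
| Averaging after neuron alignment | $e^{\Omega(d)}$ | Proposition 4.7 |
| Averaging on the best convex weight set | $\Theta_\epsilon(d)$ | Theorems 4.3 and 4.5 |

## 2 Problem Formulation

This section describes the FRL problem and defines the errors under study.

### 2.1 FRL Problem

There are $N$ clients with weights $q_n\ge0$ summing to one. Client $n$ has a Markov decision process $(\mathbb R^d,\mathcal A,\mu,P_n,\mathcal R_n,\gamma)$ with $2\le|\mathcal A|<\infty$. For a stationary policy $\pi$, let $\eta_n(\pi)$ be its discounted return, $Q_n^\pi$ its action-value function, and $\rho_{\pi,n}$ its normalized discounted state distribution. The objective is $\eta(\pi)=\sum_nq_n\eta_n(\pi)$. We write $\bar Q^\pi=\sum_nq_nQ_n^\pi$.

### 2.2 Approximation and Aggregation Errors

Let $\nu=\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the $L^2(\nu)$ norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Thus $|A|$ is the Frobenius norm. The target class is

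$$
\mathcal F_d=\{f(x)=\varphi(Ax):\ |A|\le1,\ \varphi\text{ is 1-Lipschitz},\ \|f\|\le1\},
$$

where $A$ may have any number of rows. This class contains every network $\sum_ia_i\sigma(u_i^\top x)$ with $\sum_i|a_i||u_i|\le1$, where $\sigma$ is the ReLU. It also contains every bias-free deep ReLU network whose first layer has Frobenius norm at most one and whose other layers have spectral norm at most one.

**Definition 2.1 (Errors of a parameterization).** A parameterization is a convex set $\Theta\subseteq\mathbb R^p$ together with a map $\theta\mapsto f_\theta\in L^2(\nu)$. Its approximation, aggregation and linearization errors are

$$
\begin{aligned}
\mathsf{app}&=\sup_{f\in\mathcal F_d}\ \inf_{\theta\in\Theta}\|f-f_\theta\|,\\
\mathsf{agg}&=\sup_{N,\ q,\ \theta_1,\dots,\theta_N\in\Theta}\Big\|f_{\sum_nq_n\theta_n}-\sum_nq_nf_{\theta_n}\Big\|,\\
\mathsf{lin}&=\inf_{\ell\text{ affine}}\ \sup_{\theta\in\Theta}\|f_\theta-\ell(\theta)\|.
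\end{aligned}
$$

The triangle inequality gives $\mathsf{agg}\le2\,\mathsf{lin}$. This is the route taken in [1, 2].

Our upper bound uses the architecture of [1], with a constant appended to the input:

$$
f_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^mb_i\,\sigma\big(\theta_i^\top(x,1)\big),\qquad b_i\in\{-1,1\}\text{ fixed}. \tag{1}
$$

## 3 Federated Neural PPO with Localized Weights

We build the weight set in three steps. Section 3.1 reduces each target to a polynomial in a few directions. Section 3.2 implements that polynomial by ReLU units. Section 3.3 distributes copies of these units over random slots. Section 3.4 then states the algorithm.

Fix $\epsilon\in(0,1/2]$ and put

$$
\delta=\epsilon/10,\qquad k=\lceil\delta^{-2}\rceil,\qquad r=\min\{d,k\},\qquad R=\lceil176\,r^6\delta^{-8}\rceil.
$$

We call a quantity *moderate* if it is at most $\exp(\epsilon^{-c})$ for an absolute constant $c$. Such a bound does not involve $d$.

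### 3.1 Atoms

For a vector $z$, let $H_j(z)=\mathbb E(z+\mathrm iz')^{\otimes j}/\sqrt{j!}$ be the normalized Hermite tensor, where $z'$ is standard Gaussian. We use the usual Hermite expansion. Every square-integrable function of a standard Gaussian vector has the form $h=\sum_j\langle c_j,H_j\rangle$ with symmetric tensors $c_j$, and

$$
\mathbb Eh^2=\sum_j|c_j|^2,\qquad \mathbb E|\nabla h|^2=\sum_jj|c_j|^2. \tag{2}
$$

We apply the second identity only to Lipschitz functions.

Let $\mathcal C$ be the convex set of tuples $c=(c_0,\dots,c_k)$ of symmetric tensors over $\mathbb R^r$ for which both sums in (2) are at most one. An *atom* is a pair $\alpha=(W,c)$, where $W\in\mathbb R^{r\times d}$ has orthonormal rows and $c\in\mathcal C$. For any $U\in\mathbb R^{r\times d}$ with $\|U\|_{\rm op}\le1$, define

$$
\Psi(U,c)(x)=\sum_{j=0}^k\big\langle c_j,\ U^{\otimes j}H_j(x)\big\rangle.
$$

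For an atom, this equals $\sum_j\langle c_j,H_j(Wx)\rangle$.

**Lemma 3.1 (Reduction to atoms).** Every $f\in\mathcal F_d$ satisfies $\|f-\Psi(\alpha)\|\le2\delta$ for some atom $\alpha$.

The proof is in Appendix A.

### 3.2 Variance-Corrected Units

Averaging different matrices $W$ yields a matrix $U$ with shorter rows, so $Ux$ has too little variance. This effect is known as variance collapse [11]. The function $\Psi(U,c)$ compensates for it by averaging the atom's polynomial over Gaussian noise with the missing covariance $I-UU^\top$.

The correction can be computed from quantities that are linear in $U$. Define the real polynomial

$$
G(z,z',c)=\operatorname{Re}\sum_{j=0}^k\frac{\langle c_j,(z+\mathrm iz')^{\otimes j}\rangle}{\sqrt{j!}}.
$$

Then

$$
\Psi(U,c)(x)=\mathbb E_{y\sim\nu}\,G(Ux,Uy,c). \tag{3}
$$

**Lemma 3.2 (ReLU implementation).** There are a moderate $M$ and a network

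$$
\chi(z,z',c)=\sum_{l=1}^{L}b_l\,\sigma\big(\langle e_l,(z,z',c,1)\rangle\big),\qquad b_l\in\{-1,1\},
$$

such that $L$, $\sup|\chi|$ and $\sum_l|e_l|$ are at most $M$. Moreover, for all $\|U\|_{\rm op}\le1$ and $c\in\mathcal C$,

$$
\mathbb E_{x,y\sim\nu}\big[\chi(Ux,Uy,c)-G(Ux,Uy,c)\big]^2\le\delta^2.
$$

The proof is in Appendix B.

### 3.3 Slots and the Weight Set

For an atom, let $v(W)=\operatorname{vec}(W)/\sqrt r$, which is a unit vector in $\mathbb R^{rd}$. A *slot* is a tuple $\xi=(\ell,g_1,\dots,g_R,y)$ of independent random variables. Here $\ell$ is uniform on $\{0,\dots,R-1\}$, each $g_i$ is standard Gaussian in $\mathbb R^{rd}$, and $y\sim\nu$. The slot gives an atom the weight

$$
\omega_\xi(W)=\prod_{i=1}^{\ell}\Big(1+\tfrac12\sin\langle g_i,v(W)\rangle\Big).
$$

Note that $0<\omega_\xi\le2^R$ and $\mathbb E_\xi\,\omega_\xi(W)=1$.

Draw independent slots $\xi_1,\dots,\xi_J$ once, and set $m=JL$. Unit $(j,l)$ of the network (1) has output sign $b_l$. We encode an atom $\alpha=(W,c)$ by the weights $\theta(\alpha)$ for which this unit has the pre-activation

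$$
x\longmapsto\frac{\sqrt m}{J}\,\omega_{\xi_j}(W)\,\big\langle e_l,(Wx,Wy_j,c,1)\big\rangle. \tag{4}
$$

The weight set is the compact convex set

$$
\Theta=\operatorname{conv}\{\theta(\alpha):\alpha\text{ is an atom}\}.
$$

A *mixture* is a finitely supported probability measure $\lambda$ on atoms. Every point of $\Theta$ has the form $\theta(\lambda)=\int\theta(\alpha)\,d\lambda$. The function we want this point to represent is $F_\lambda=\int\Psi(\alpha)\,d\lambda$.

Let $\bar\omega_\xi=\int\omega_\xi\,d\lambda$, let $\lambda_\xi=\omega_\xi\lambda/\bar\omega_\xi$ be the reweighted mixture, and let $(\bar W_\xi,\bar c_\xi)$ be its mean. Since $\sigma$ is positively homogeneous,

$$
f_{\theta(\lambda)}=\frac1J\sum_{j=1}^JZ_{\xi_j}(\lambda),\qquad
Z_\xi(\lambda)(x)=\bar\omega_\xi\,\chi(\bar W_\xi x,\bar W_\xi y,\bar c_\xi). \tag{5}
$$

Each slot therefore retains only the mass and the mean of a reweighted mixture. Section 4 shows that this information is enough.

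### 3.4 The Algorithm

We use one network per action for the actor and one per action for the critic. Thus $\theta,w\in\Theta^{\mathcal A}$. For functions of $(x,a)$, $\|\cdot\|$ denotes the largest norm over actions. Given a value scale $B$ and a number of rounds $T$, set

$$
\varrho=\sqrt{\log|\mathcal A|/T},\qquad Q^w=Bf_w,\qquad \pi^t(a|x)\propto\exp\big(t\varrho f_{\theta^t}(x,a)\big).
$$

Algorithm 1 is the scheme of [1] with the ball around initialization replaced by $\Theta^{\mathcal A}$. Its actor target is the PPO regression target [5] for the KL penalty $B/\varrho$.

> **Algorithm 1: Federated PPO on $\Theta$**
>
> Choose $\theta^0,w^0\in\Theta^{\mathcal A}$ with $\|f_{w^0}\|\le\epsilon$. For $t=0,\dots,T-1$:
>
> 1. The server broadcasts $\theta^t$ and $w^t$.
> 2. Each client $n$ finds $w_n^{t+1},\theta_n^{t+1}\in\Theta^{\mathcal A}$ such that
> $$\big\|f_{w_n^{t+1}}-Q_n^{\pi^t}/B\big\|\le\epsilon,\qquad \Big\|f_{\theta_n^{t+1}}-\frac{t f_{\theta^t}+f_w}{t+1}\Big\|\le\epsilon.$$
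> Here $w=w_n^{t+1}$ if the critic is updated first, and $w=w^t$ if the actor is updated first.
> 3. The server sets $\theta^{t+1}=\sum_nq_n\theta_n^{t+1}$ and $w^{t+1}=\sum_nq_nw_n^{t+1}$.

## 4 Theoretical Analysis

Section 4.1 explains why slot means determine the average function. Section 4.2 bounds the two errors, Section 4.3 gives the lower bounds, and Section 4.4 treats PPO.

### 4.1 Localization

For a mixture $\lambda$, let $\Sigma(\lambda)$ be the covariance matrix of $v(W)$.

**Lemma 4.1 (A small covariance suffices).** If $\lambda$ has mean $(\bar W,\bar c)$, then

$$
\|F_\lambda-\Psi(\bar W,\bar c)\|^2\le2r^{3/2}\,|\Sigma(\lambda)|^{1/2}.
$$

The proof is in Appendix C. The lemma reflects the approximate normality of projections of high-dimensional data [19]. It asks for a small Frobenius norm of the covariance, which does not require the atoms to be close together. For example, a mixture of many mutually orthogonal neurons has this property.

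**Lemma 4.2 (Localization).** For every mixture $\lambda$,

$$
\mathbb E_\xi\big[\bar\omega_\xi\,|\Sigma(\lambda_\xi)|^2\big]\le11/R.
$$

The proof is in Appendix D. It adapts the conditioning argument behind the pinning lemma, correlation rounding and stochastic localization [16, 17, 18]. The reweighting $\omega_\xi$ does not depend on $\lambda$, so a client can apply it without knowing any other client's model.

### 4.2 Aggregation Error

**Theorem 4.3 (Averaging at linear width).** There is a moderate integer $J_0$ with the following property. If $J=J_0d$, then with probability at least $0.9$ over the slots,

$$
\|f_{\theta(\lambda)}-F_\lambda\|\le\epsilon/2\quad\text{for all mixtures }\lambda\text{ simultaneously}. \tag{6}
$$

Consequently, for an absolute constant $c$, the network (1) of some width $m\le\exp(\epsilon^{-c})\,d$ has a compact convex weight set on which

$$
\mathsf{app}\le\epsilon\qquad\text{and}\qquad\mathsf{agg}\le\epsilon.
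$$

The proof is in Appendix E.

**Remark 4.4.** The local weights may depend on the slots and on all earlier rounds, since (6) holds throughout $\Theta$. Moreover, let $\mathcal L$ be the risk of any prediction task with inputs from $\nu$ and a convex 1-Lipschitz loss. Then

$$
\mathcal L\Big(\sum_nq_n\theta_n\Big)\le\sum_nq_n\mathcal L(\theta_n)+\epsilon\qquad\text{for all }\theta_n\in\Theta.
$$

Thus a single convex region contains an approximation of every network in $\mathcal F_d$ and has no loss barrier above $\epsilon$ for any such task. Simultaneous connectivity of this kind has been studied empirically for permutations [28]. Here it is achieved by the encoding (4).

### 4.3 Lower Bounds

Without the aggregation requirement, a moderate width suffices in every dimension. This follows from Lemma 3.1 by applying the argument of Appendix B to the atom's polynomial in $r$ variables. The next theorem shows that averaging forces the additional factor $d$.

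**Theorem 4.5 (Optimality).**

(a) Suppose $f_\theta(x)$ depends on $x$ only through $A(\theta)x$, where $A(\theta)\in\mathbb R^{m\times d}$ is continuous in $\theta$. If $\mathsf{app}+\mathsf{agg}<\sqrt{1-2/\pi}$, then $m\ge d$.

(b) For any parameterization and any integer $1\le s\le d$, if $\mathsf{app}+\mathsf{agg}<s^{-3/2}/15$, then $p\ge2^s/18$.

The proof is in Appendix F. Part (a) covers networks of any depth whose first layer has width $m$. Together with Theorem 4.3, it shows that the least width giving $\mathsf{app},\mathsf{agg}\le\epsilon$ is $\Theta_\epsilon(d)$ for every $\epsilon\le1/4$. Part (b) shows that $2^{\Omega(\epsilon^{-2/3})}$ parameters are necessary once $d\ge\epsilon^{-2/3}$.

We next examine the two existing approaches.

**Proposition 4.6 (Linearization).** Let $j$ be an odd positive integer with $p+1\le\frac14(d/j)^j$. Then every parameterization satisfies

$$
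\mathsf{app}+\mathsf{lin}\ge\tfrac13\,j^{-3/4}.
$$

Also, for every $p$ and every compact $\Theta$, we have $\mathsf{lin}\le(1+\sqrt{p+1})\,\mathsf{agg}$.

The first inequality is a version of known lower bounds for linear methods [20, 21]. With $j=3$, it shows that our weight set has $\mathsf{lin}\ge1/7-\epsilon$ for large $d$. Small aggregation error therefore does not imply approximate linearity. The second inequality limits this effect: an aggregation error of order $o(p^{-1/2})$ does force approximate linearity.

**Proposition 4.7 (Neuron alignment).** Let $m\le e^{d/8}$. There are finitely many equally weighted clients, each holding one neuron $\sigma(u_n^\top x)$ with $|u_n|=1$, with the following property. Suppose client $n$ distributes its neuron over units with positive output sign, so that

$$
\theta_{n,i}=\sqrt m\,\omega_{n,i}(u_n,0),\qquad\omega_{n,i}\ge0,\qquad\sum_i\omega_{n,i}=1.
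$$

Then the aggregation error is at least $1/6$, even if all the $\omega_{n,i}$ are chosen jointly.

Both propositions are proved in Appendix G.

### 4.4 Global Convergence

Fix a stationary comparator $\pi^*$, for instance an optimal shared policy.

**Assumption 4.8 (Regularity and concentrability).** For all $\pi$, $n$ and $a$, we have $0\le Q_n^\pi\le B$ and $Q_n^\pi(\cdot,a)/B\in\mathcal F_d$. In addition, $\|d\rho_{\pi^*,n}/d\nu\|\le C$ for all $n$.

For example, suppose the rewards lie in $[0,1]$, and that the reward and the transition law of client $n$ are 1-Lipschitz functions of $A_nx$, where $|A_n|\le1$. Distances between transition laws are measured in total variation. Then the first condition holds with $B=1/(1-\gamma)$. The matrices $A_n$ may be unknown and unrelated to each other.

As in [1], the bound has a heterogeneity term. We define it as

$$
\kappa=\sup_\pi\Big|\sum_nq_n\,\mathbb E_{x\sim\rho_{\pi^*,n}}\big\langle(Q_n^\pi-\bar Q^\pi)(x,\cdot),\ (\pi^*-\pi)(\cdot|x)\big\rangle\Big|.
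$$

It is zero when the clients share their dynamics, whatever their rewards.

**Theorem 4.9 (Global convergence rate).** Let Assumption 4.8 hold, and take $\Theta$ from Theorem 4.3 with

$$
\epsilon=\min\Big\{\frac12,\ \frac1{C\sqrt{|\mathcal A|}\,T^2}\Big\}.
$$

Then every step of Algorithm 1 is feasible. Under either update order, and for any admissible local solutions,

$$
\frac1T\sum_{t=0}^{T-1}\big[\eta(\pi^*)-\eta(\pi^t)\big]\le\frac{3B}{1-\gamma}\sqrt{\frac{\log|\mathcal A|}{T}}+\frac{\kappa}{1-\gamma}.
$$

The proof is in Appendix H. For fixed $C$, $|\mathcal A|$ and $T$, the required width is $\mathcal O(d)$ and does not depend on $N$. The value functions need not lie near any prescribed linear space.

## 5 Conclusions and Limitations

We determined how the trade-off between approximation and aggregation scales with dimension. At fixed accuracy, parameter averaging costs a factor of order $d$ in width. A standard two-layer network attains this cost while staying far from every linear model.

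The results have four limitations.

- The construction uses a Gaussian reference distribution. Other distributions are covered through their density ratios.
- The constants are far too large for practice, and we report no experiments. Theorem 4.5(b) leaves open a polynomial dependence on $1/\epsilon$ for smaller target classes.
- As in [1], accurate local fits are assumed. We prove that they exist, but not that gradient descent finds them.
- The lower bounds concern function errors rather than returns, and they allow arbitrarily many clients. Theorem 4.5 assumes one shared weight set, so it does not cover protocols that reserve different units for different clients.

# Appendices

## A Proof of Lemma 3.1

We first project onto the leading directions, as in active subspace methods [24]. Write $f(x)=\varphi(Ax)$, and let the rows of $W$ be $r$ leading right singular vectors of $A$. Put $x^\perp=(I-W^\top W)x$ and

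$$
h(z)=\mathbb E\,\varphi(AW^\top z+Ax^\perp).
$$

If $r=d$, then $f(x)=h(Wx)$. Otherwise $r=k$, and the remaining singular values of $A$ are at most $k^{-1/2}\le\delta$. For fixed $Wx$, the function $f$ is then $\delta$-Lipschitz in $x^\perp$. The Gaussian Poincaré inequality, which follows from (2), gives $\|f-h(W\cdot)\|\le\delta$.

The function $h$ is 1-Lipschitz and has second moment at most one. Both sums in (2) are therefore at most one for its Hermite coefficients. In particular, $\sum_{j>k}|c_j|^2\le1/k\le\delta^2$. Truncating at degree $k$ gives the required atom. ∎

## B Proof of Lemma 3.2

Expanding $G$ gives at most $K_1=(k+1)(2r)^k$ monomials, with coefficients of modulus at most one. Each is a product of one coordinate of $c$ and at most $k$ coordinates of $(z,z')$. Apply the polarization identity

$$
a_1\cdots a_n=\frac1{n!}\,\mathbb E_{\varsigma\in\{\pm1\}^n}\Big[\varsigma_1\cdots\varsigma_n\Big(\sum_i\varsigma_ia_i\Big)^n\Big].
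$$

This writes $G$ as a combination of at most $2^{k+1}K_1$ powers $t^n$ of linear forms, with $1\le n\le k+1$. The absolute values of the coefficients sum to at most $K_1$.

At $(Ux,Uy,c)$, each form $t$ is Gaussian, with mean of modulus at most one and standard deviation at most $k$. Hence $\mathbb E|t|^{2n+2}\le K_2$ for a moderate $K_2\ge1$, uniformly in $U$ and $c$. Set

$$
\Lambda=\frac{2K_1\sqrt{K_2}}{\delta},\qquad h=\frac{\delta}{2K_1(k+1)\Lambda^k}.
$$

Replace $t^n$ by its piecewise linear interpolant on a uniform grid of $[-\Lambda,\Lambda]$ with $\lceil2\Lambda/h\rceil$ cells, extended by constants outside this interval.

Clipping at $\pm\Lambda$ causes an $L^2$ error of at most $\sqrt{K_2}/\Lambda$. Interpolation adds at most $(k+1)\Lambda^kh$. These two errors sum to $\delta/K_1$, so the resulting function $\chi$ has error at most $\delta$.

Each interpolant is bounded by $\Lambda^{k+1}$. It is a combination of a moderate number of ReLUs with moderate coefficients and offsets, where the constant term is a multiple of $\sigma(1)$. By homogeneity, the magnitudes of the coefficients can be moved inside the ReLUs. This gives the stated form with a moderate $M$. ∎

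## C Proof of Lemma 4.1

For $c,c'\in\mathcal C$, define $\mathcal K_{c,c'}(\Gamma)=\sum_j\langle c_j,\Gamma^{\otimes j}c_j'\rangle$. By (2),

$$
\big\langle\Psi(U,c),\Psi(U',c')\big\rangle=\mathcal K_{c,c'}(UU'^\top).
$$

For contractions $\Gamma$ and $\Gamma'$, we have $\|\Gamma^{\otimes j}-\Gamma'^{\otimes j}\|_{\rm op}\le j|\Gamma-\Gamma'|$. Cauchy–Schwarz gives $\sum_jj|c_j||c_j'|\le1$. Therefore

$$
|\mathcal K_{c,c'}(\Gamma)-\mathcal K_{c,c'}(\Gamma')|\le|\Gamma-\Gamma'|.
$$

Let $(W,c)$ and $(W',c')$ be independent with law $\lambda$. Since $\Psi$ is linear in $c$,

$$
F_\lambda-\Psi(\bar W,\bar c)=\mathbb E[\Psi(W,c)-\Psi(\bar W,c)].
$$

Its squared norm equals

$$
\mathbb E\big[\mathcal K_{c,c'}(WW'^\top)-\mathcal K_{c,c'}(W\bar W^\top)-\mathcal K_{c,c'}(\bar WW'^\top)+\mathcal K_{c,c'}(\bar W\bar W^\top)\big],
$$

which is at most

$$
\mathbb E|W(W'-\bar W)^\top|+\mathbb E|\bar W(W'-\bar W)^\top|.
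$$

Fix a contraction $U$. Each of the $r^2$ entries of $U(W'-\bar W)^\top$ is a centered linear function of $v(W')$, with a coefficient vector of norm at most $\sqrt r$. Its variance is at most $r|\Sigma(\lambda)|$. Thus

$$
\mathbb E|U(W'-\bar W)^\top|\le r^{3/2}|\Sigma(\lambda)|^{1/2}.
$$

Apply this with $U=\bar W$, and conditionally on $W$ with $U=W$. ∎

## D Proof of Lemma 4.2

Consider an auxiliary experiment, whose expectation we denote by $\tilde{\mathbb E}$. Draw an atom from $\lambda$ and put $v=v(W)$. Given the atom, draw $g_1,\dots,g_R$ independently with density $1+\frac12\sin\langle g,v\rangle$ relative to the standard Gaussian.

For each fixed $\ell$, the vector $(g_1,\dots,g_\ell)$ has marginal density $\bar\omega_\xi$ relative to the Gaussian. The posterior law of the atom given this vector is $\lambda_\xi$. Let $\bar v_\ell$ and $\Sigma_\ell$ be the posterior mean and covariance of $v$. Then

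$$
\mathbb E_\xi\big[\bar\omega_\xi|\Sigma(\lambda_\xi)|^2\big]=\frac1R\sum_{\ell=0}^{R-1}\tilde{\mathbb E}|\Sigma_\ell|^2. \tag{7}
$$

Gaussian integration by parts and the oddness of the sine give

$$
\tilde{\mathbb E}[g_i\mid v]=\tfrac12e^{-1/2}v,\qquad \tilde{\mathbb E}[g_ig_i^\top\mid v]=I.
$$

Write $\tilde{\mathbb E}_\ell$ for expectation given $g_1,\dots,g_\ell$, and put $\Delta_\ell=\bar v_{\ell+1}-\bar v_\ell$. By the tower property,

$$
\tilde{\mathbb E}_\ell[\Delta_\ell g_{\ell+1}^\top]=\tilde{\mathbb E}_\ell[(v-\bar v_\ell)g_{\ell+1}^\top]=\tfrac12e^{-1/2}\Sigma_\ell.
$$

The coordinates of $g_{\ell+1}$ are orthonormal under $\tilde{\mathbb E}_\ell$. Bessel's inequality, applied to each coordinate of $\Delta_\ell$, yields

$$
\tilde{\mathbb E}_\ell|\Delta_\ell|^2\ge\frac{|\Sigma_\ell|^2}{4e}.
$$

The $\Delta_\ell$ are the increments of a martingale in the unit ball, so $\sum_\ell\tilde{\mathbb E}|\Delta_\ell|^2\le1$. Hence (7) is at most $4e/R\le11/R$. ∎

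## E Proof of Theorem 4.3

**Step 1: the expected output.** Fix a mixture $\lambda$. Since $\mathbb E_\xi\omega_\xi=1$, we have $\mathbb E_\xi\bar\omega_\xi=1$ and $\mathbb E_\xi[\bar\omega_\xi F_{\lambda_\xi}]=F_\lambda$. Lemma 4.1, Jensen's inequality and Lemma 4.2 give

$$
\big\|F_\lambda-\mathbb E_\xi[\bar\omega_\xi\Psi(\bar W_\xi,\bar c_\xi)]\big\|
\le\sqrt2\,r^{3/4}\,\mathbb E_\xi\big[\bar\omega_\xi|\Sigma(\lambda_\xi)|^{1/4}\big]
\le\sqrt2\,r^{3/4}(11/R)^{1/8}\le\delta.
$$

The vector $y$ is independent of $(\bar\omega_\xi,\bar W_\xi,\bar c_\xi)$. By convexity, $\|\bar W_\xi\|_{\rm op}\le1$ and $\bar c_\xi\in\mathcal C$. Equation (3) and Lemma 3.2 now imply

$$
\|\mathbb E_\xi Z_\xi(\lambda)-F_\lambda\|\le2\delta. \tag{8}
$$

**Step 2: dependence on the mixture.** Define $\phi_j(\alpha)=\omega_{\xi_j}(W)\,(W,Wy_j,c,1)$. The ReLU is 1-Lipschitz, $\sum_l|e_l|\le M$, and $\mathbb E|Sx|^2=|S|^2$ for every matrix $S$. It follows from (4) that

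$$
\|f_{\theta(\lambda)}-f_{\theta(\lambda')}\|\le\frac MJ\sum_j\Big|\int\phi_j\,d(\lambda-\lambda')\Big|. \tag{9}
$$

For each $i\le R$, form the matrix whose rows are the vectors $g_i$ of the $J$ slots. Form one more matrix from the vectors $y_j$. Let $\mathcal E$ be the event that all $R+1$ matrices have operator norm at most $3\sqrt J$.

A standard Gaussian $J\times D$ matrix has norm above $\sqrt J+\sqrt D+t$ with probability at most $e^{-t^2/2}$. So for $J\ge rd$, the event $\mathcal E$ fails with probability at most $(R+1)e^{-J/2}$.

On $\mathcal E$, every atom satisfies $\frac1J\sum_j|(W,Wy_j,c,1)|^2\le10r+2\le12r$. We also have

$$
|\omega_\xi(W)-\omega_\xi(W')|\le2^R\sum_{i\le R}|\langle g_i,v(W)-v(W')\rangle|.
$$

The root mean square of this difference over the slots is therefore at most $3R2^R|W-W'|/\sqrt r$. Using Cauchy–Schwarz, we obtain for all atoms $\alpha,\alpha'$

$$
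\frac1J\sum_j|\phi_j(\alpha)|^2\le12r4^R, \tag{10}
$$

$$
\frac1J\sum_j|\phi_j(\alpha)-\phi_j(\alpha')|\le(3\sqrt{12}\,R+\sqrt{10})\,2^R|\alpha-\alpha'|\le15R2^R|\alpha-\alpha'|. \tag{11}
$$

Finally, (2) gives $\|\Psi(\alpha)\|\le1$ and $\|\Psi(\alpha)-\Psi(\alpha')\|\le(k+1)|\alpha-\alpha'|$.

**Step 3: reduction to finitely many mixtures.** Set

$$
\zeta=\frac{\delta}{15MR2^R+k+1},\qquad K=\Big\lceil\frac{(M2^R\sqrt{12r}+1)^2}{\delta^2}\Big\rceil.
$$

Fix a $\zeta$-net $\mathcal T$ of the atoms, consisting of atoms and chosen independently of the slots. The atoms lie in a ball of radius $\sqrt{r+1}$ in a space of dimension at most $rd+(k+1)r^k$. By the volume bound, we may take $\log|\mathcal T|$ to be at most a moderate multiple of $d$.

Let $\mathcal M$ be the set of empirical measures of $K$-tuples from $\mathcal T$. Then $\log|\mathcal M|\le K\log|\mathcal T|$ is also at most a moderate multiple of $d$.

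Assume $\mathcal E$ holds, and let $\lambda$ be any mixture. Move each of its atoms to a nearest point of $\mathcal T$, obtaining $\lambda'$. By (9) and (11), this changes $f_{\theta(\lambda)}-F_\lambda$ by at most $\delta$ in norm.

We now use Maurey's sampling argument (see [20]). Let $\lambda''\in\mathcal M$ be the empirical measure of $K$ independent draws from $\lambda'$. By (9) and (10), the expectation over these draws satisfies

$$
\mathbb E\big[\|f_{\theta(\lambda')}-f_{\theta(\lambda'')}\|+\|F_{\lambda'}-F_{\lambda''}\|\big]\le\frac{M2^R\sqrt{12r}+1}{\sqrt K}\le\delta.
$$

Some outcome meets this bound. Hence, on $\mathcal E$,

$$
\sup_\lambda\|f_{\theta(\lambda)}-F_\lambda\|\le2\delta+\max_{\lambda\in\mathcal M}\|f_{\theta(\lambda)}-F_\lambda\|. \tag{12}
$$

**Step 4: concentration.** For a fixed $\lambda\in\mathcal M$, the summands in (5) are independent and identically distributed, with norm at most $M'=2^RM$. The expected distance of their average from its mean is at most $M'/\sqrt J$. McDiarmid's inequality gives

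$$
\Pr\Big(\|f_{\theta(\lambda)}-\mathbb E_\xi Z_\xi(\lambda)\|>\frac{M'}{\sqrt J}+\frac\delta2\Big)\le\exp\Big(-\frac{J\delta^2}{8M'^2}\Big).
$$

A moderate $J_0$ ensures that $J=J_0d$ is at least each of

$$
rd,\qquad 2\log\big(20(R+1)\big),\qquad 8M'^2\delta^{-2}\log(20|\mathcal M|).
$$

The last bound also gives $M'/\sqrt J\le\delta/2$. By a union bound, with probability at least $0.9$, the event $\mathcal E$ holds and the deviation is at most $\delta$ for every $\lambda\in\mathcal M$. Equations (8) and (12) then bound the error by $5\delta=\epsilon/2$ for every mixture. This proves (6).

**Step 5: the two errors.** Lemma 3.1 and (6), applied to a point mass, give $\mathsf{app}\le7\delta\le\epsilon$.

For points $\theta_n=\theta(\lambda_n)$ of $\Theta$, put $\lambda=\sum_nq_n\lambda_n$. Then $\sum_nq_n\theta_n=\theta(\lambda)$ and $\sum_nq_nF_{\lambda_n}=F_\lambda$. By (6), both $f_{\theta(\lambda)}$ and $\sum_nq_nf_{\theta_n}$ lie within $\epsilon/2$ of $F_\lambda$. Thus $\mathsf{agg}\le\epsilon$. The width is $m=JL\le J_0Md$. ∎

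## F Proof of Theorem 4.5

**(a)** Topological lower bounds usually assume that parameters are selected continuously [22]. Here a small aggregation error supplies the continuous selection.

Fix $\zeta>0$ and a finite $\zeta$-net $\{u_i\}$ of the unit sphere. The functions $h_u(x)=|u^\top x|$ belong to $\mathcal F_d$. Choose $\theta_i\in\Theta$ with $\|f_{\theta_i}-h_{u_i}\|\le\mathsf{app}+\zeta$. Define probability weights and their parameter average by

$$
q_i(u)\propto\big(2\zeta-\min\{|u-u_i|,|u+u_i|\}\big)_+,\qquad \theta(u)=\sum_iq_i(u)\theta_i.
$$

The map $\theta(u)$ is continuous and even. Whenever $q_i(u)>0$, we have $\|h_u-h_{u_i}\|\le2\zeta$. Therefore

$$
\|f_{\theta(u)}-h_u\|\le\mathsf{agg}+\mathsf{app}+3\zeta.
$$

The map $u\mapsto A(\theta(u))u$ from $S^{d-1}$ to $\mathbb R^m$ is continuous and odd. If $m<d$, the Borsuk–Ulam theorem gives a point $u$ at which it vanishes. At this point, $f_{\theta(u)}(x)$ is independent of $u^\top x$ under $\nu$. Hence

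$$
\|f_{\theta(u)}-h_u\|^2\ge\operatorname{Var}|u^\top x|=1-2/\pi.
$$

Letting $\zeta\to0$ contradicts the hypothesis.

**(b)** For each sign pattern $\varsigma:\{\pm1\}^s\to\{\pm1\}$, define

$$
h_\varsigma(x)=s^{-1/2}\,\varsigma(\operatorname{sign}x_1,\dots,\operatorname{sign}x_s)\,\min_{i\le s}|x_i|.
$$

This function vanishes on the orthant boundaries, so it is a 1-Lipschitz function of $s^{-1/2}(x_1,\dots,x_s)$. It therefore belongs to $\mathcal F_d$. All the $h_\varsigma$ have the same norm $\rho$. A union bound gives $\Pr(\min_{i\le s}|x_i|\ge1/(2s))\ge0.6$, so $\rho\ge s^{-3/2}/3$.

By the Gilbert–Varshamov bound, there are at least $\exp(2^s/8)$ patterns, any two of which differ on at least a quarter of the orthants. Their functions are pairwise at distance at least $\rho$. Fix $a>\mathsf{app}$, and choose a parameter $\theta_\varsigma$ with error at most $a$ for each of these patterns. Let $S$ be the convex hull of the chosen parameters.

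Suppose $p<2^s/18$. Then there are more than $9^p$ patterns. The set $S-S$ is the unit ball of a norm on its span, and it contains a translate of $S$. By the volume bound, two distinct patterns have parameters within distance $1/4$ in this norm. Hence there are $\vartheta,\vartheta'\in S$ with

$$
\tfrac45\theta_\varsigma+\tfrac15\vartheta=\tfrac45\theta_{\varsigma'}+\tfrac15\vartheta'.
$$

Expand both sides as convex combinations of the chosen parameters. The function at this common point is within $a+\mathsf{agg}$ of both $\frac45h_\varsigma+\frac15g$ and $\frac45h_{\varsigma'}+\frac15g'$, where $\|g\|,\|g'\|\le\rho$. These two functions are at distance at least $2\rho/5$. Thus

$$
a+\mathsf{agg}\ge\rho/5\ge s^{-3/2}/15.
$$

Letting $a\downarrow\mathsf{app}$ contradicts the hypothesis. ∎

## G Proofs of Propositions 4.6 and 4.7

**Proposition 4.6, first inequality.** For $|u|=1$, the function $\sin(\sqrt j\,u^\top x)/\sqrt j$ belongs to $\mathcal F_d$. Its degree-$j$ Hermite coefficient is $a_ju^{\otimes j}$. Since $j$ is odd,

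$$
a_j^2=\frac{j^je^{-j}}{j\cdot j!}\ge\frac1{e\,j^{3/2}}.
$$

The degree-$j$ coefficients of an affine model span a space of dimension at most $p+1$. Let $\Pi$ be the orthogonal projection onto this space. For independent uniform unit vectors $u$ and $u'$, Cauchy–Schwarz in the Frobenius inner product gives

$$
\mathbb E|\Pi u^{\otimes j}|^2\le\sqrt{(p+1)\,\mathbb E\langle u,u'\rangle^{2j}}\le\sqrt{(p+1)(j/d)^j}\le\tfrac12.
$$

Here we used $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/d^j\le(j/d)^j$. Some target is therefore at distance at least $|a_j|/\sqrt2\ge j^{-3/4}/3$ from the affine model. The triangle inequality gives the claim.

**Proposition 4.6, second inequality.** We use an optimal design, as in [23]. Put $\tilde\theta=(1,\theta)$ and work in the span of these vectors. The Kiefer–Wolfowitz theorem [25] provides finitely many $\theta_i\in\Theta$ and probabilities $\beta_i$ such that $V=\sum_i\beta_i\tilde\theta_i\tilde\theta_i^\top$ satisfies $\tilde\theta^\top V^{-1}\tilde\theta\le p+1$ on $\Theta$.

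The coefficients $a_i(\theta)=\beta_i\tilde\theta_i^\top V^{-1}\tilde\theta$ are affine in $\theta$. They satisfy $\sum_ia_i\tilde\theta_i=\tilde\theta$ and, by Cauchy–Schwarz, $\sum_i|a_i|\le\sqrt{p+1}$.

Consider the signed measure with mass $1$ at $\theta$ and mass $-a_i$ at each $\theta_i$. Its positive and negative parts have the same barycenter and the same mass, which is at most $(1+\sqrt{p+1})/2$. Applying the definition of $\mathsf{agg}$ to each normalized part gives

$$
\Big\|f_\theta-\sum_ia_i(\theta)f_{\theta_i}\Big\|\le(1+\sqrt{p+1})\,\mathsf{agg}.\qquad∎
$$

**Proposition 4.7.** Choose unit vectors $u_1,\dots,u_N$ whose empirical measure is within Wasserstein-1 distance $1/20$ of the uniform measure on the sphere. The averaged network is $\sum_i\sigma(\bar u_i^\top x)$, where $\bar u_i=\frac1N\sum_n\omega_{n,i}u_n$. Choose unit vectors $z_i$ with $\langle z_i,\bar u_i\rangle=|\bar u_i|$. Then

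$$
\sum_i|\bar u_i|\le\frac1N\sum_n\max_i\langle z_i,u_n\rangle\le\sqrt{\frac{2\log m}{d}}+\frac1{20}\le\frac{11}{20}.
$$

The middle inequality holds because the maximum is 1-Lipschitz, and because each $\langle z_i,u\rangle$ is sub-Gaussian with variance proxy $1/d$ for uniform $u$.

Under $\nu$, the averaged network has mean $\sum_i|\bar u_i|/\sqrt{2\pi}$. The average of the local functions has mean $1/\sqrt{2\pi}$. Their distance is thus at least $9/(20\sqrt{2\pi})>1/6$. ∎

## H Proof of Theorem 4.9

**Feasibility.** The initialization and the critic step are feasible because $\mathsf{app}\le\epsilon$. The point $\theta_n^{t+1}=(t\theta^t+w)/(t+1)$ solves the actor step because $\mathsf{agg}\le\epsilon$.

**Error propagation.** Put $h^t=\bar Q^{\pi^t}/B\in[0,1]$ and $h^{-1}=0$. Let $D=0$ if the critic is updated first, and $D=1$ otherwise. In both cases, the weighted average of the critic functions used in round $t$ is within $2\epsilon$ of $h^{t-D}$. The local actor fits and their aggregation each contribute an error of at most $\epsilon$. Hence

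$$
\|(t+1)f_{\theta^{t+1}}-tf_{\theta^t}-h^{t-D}\|\le2(t+1)\epsilon+2\epsilon\le4(t+1)\epsilon.
$$

Define $E^t=tf_{\theta^t}-\sum_{i=0}^{t-1}h^{i-D}$. Summing the last display gives $\|E^t\|\le2T^2\epsilon$ for $t<T$. By Cauchy–Schwarz and Assumption 4.8,

$$
\mathbb E_{x\sim\rho_{\pi^*,n}}\max_a|E^t(x,a)|\le2C\sqrt{|\mathcal A|}\,T^2\epsilon\le2. \tag{13}
$$

**Comparison with exponential weights.** We follow the state-by-state regret argument of [29]. Let $\tilde\pi^t\propto\exp(\varrho\sum_{i=0}^{t-1}h^i)$. For gains in $[0,1]$, the exponential weights bound [26, Theorem 2.2] gives, at every state,

$$
\frac1T\sum_{t<T}\langle h^t,\pi^*-\tilde\pi^t\rangle\le\frac{\log|\mathcal A|}{\varrho T}+\frac\varrho8=\frac98\varrho.
$$

The logits of $\pi^t$ and $\tilde\pi^t$ differ by $\varrho(E^t-Dh^{t-1})$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. Therefore

$$
\langle h^t,\tilde\pi^t-\pi^t\rangle\le\tfrac12\varrho\big(1+\max_a|E^t(x,a)|\big).
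$$

By (13), the expectation of the right side under each $\rho_{\pi^*,n}$ is at most $\frac32\varrho$.

**Conclusion.** The performance difference lemma [27] states that

$$
(1-\gamma)\big[\eta_n(\pi^*)-\eta_n(\pi^t)\big]=\mathbb E_{x\sim\rho_{\pi^*,n}}\langle Q_n^{\pi^t},\pi^*-\pi^t\rangle.
$$

Average this identity over clients with the weights $q_n$. Replacing $Q_n^{\pi^t}$ by $Bh^t$ changes the right side by at most $\kappa$. Averaging over $t$ and using the two bounds above gives

$$
\frac{1-\gamma}{T}\sum_{t<T}\big[\eta(\pi^*)-\eta(\pi^t)\big]\le\Big(\frac98+\frac32\Big)B\varrho+\kappa\le3B\varrho+\kappa.\qquad∎
$$
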